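# A Short Proof of Last-Iterate Convergence for Policy Gradients with $f$-SoftArgmax Parameterization & Coupled Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Labbi, Tiapkin, Mangold and Moulines obtained an explicit last-iterate rate for stochastic policy gradient when one $f$-divergence induces both the parameterization and the regularizer. We give a short, self-contained proof for the same algorithm under the same assumptions. One performance-difference identity yields the gradient, the Łojasiewicz inequality and the monotonicity of the clipping step. One series expansion yields smoothness, bias and variance. The published inequality has slips in its constants and, as printed, fails for some admissible generators. We prove it for all generators with repaired constants, each at least as good as what the original argument supports. For the KL, Tsallis and Jensen–Shannon generators, in the regime used for the unregularized problem, we also prove it exactly as printed.

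## 1 Introduction

The speed of a policy gradient method depends on how logits are turned into probabilities. Labbi et al. (2026a), cited below as [LTMM], replace the softmax by an $f$-softargmax and regularize with the matching $f$-divergence. Their algorithm, $f$-PG, alternates a stochastic gradient step with a clipping step that raises very small probabilities. Their main result, [LTMM, Theorem 4.3], says that the last iterate converges linearly up to explicit variance and bias terms.

Its proof takes four appendices. We keep the outer scheme, which is stochastic ascent under a Polyak–Łojasiewicz (PL) inequality, and replace the proofs of its ingredients (Table 1).

The main change concerns clipping. We expand the value around the *clipped* policy. Clipping then moves mass toward better actions in every state, so no error term needs to be controlled. The same expansion shows that a single number controls both the optimality gap and the gradient norm.

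**Table 1: The two proofs.**

| Ingredient | [LTMM] | This paper |
|---|---|---|
| Clipping | Occupancy perturbation, three competing terms | Every term of identity (3) has the right sign |
| Łojasiewicz inequality | Performance difference, Danskin's theorem, Hessian of the $f$-softmax, a spectral lemma | Identity (3) and a scalar quadratic |
| Smoothness | Entrywise Hessians of policy and reward, two derivatives of a resolvent | Termwise bounds on one series |
| Bias and variance | A separate REINFORCE formula and two estimates | Tail and head of the same series |

The contributions are as follows.

- We prove the last-iterate bound from first principles, for every initialization (Theorem 4.2).
- The proof allows any temperature, and a clipping threshold that does not depend on the initial distribution.
- We repair the published constants (Corollary 4.3), show that a repair is needed (Remark 4.4), and recover the printed inequality for the standard generators at low temperature (Corollary 4.5).

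Section 2 fixes notation, Section 3 studies the objective, and Section 4 treats convergence. Deferred proofs are in the appendix.

**Related work.** *(Performance difference.)* Identity (3) is the lemma of Kakade & Langford (2002) in its regularized form (Lan, 2023; Zhan et al., 2023). Its use for gradient domination follows Agarwal et al. (2021), Mei et al. (2020) and [LTMM]. Its use for clipping is an instance of classical policy improvement.

*(Stochastic gradients.)* Using orthogonality of scores to bound smoothness and variance follows Yuan et al. (2022). The final recursion is the standard one for biased gradients under a PL inequality (Ajalloeian & Stich, 2020).

*(Parameterization and clipping.)* The $f$-softargmax is taken from Roulet et al. (2025). The algorithm, the assumptions and the idea of enforcing PL by monotone clipping are taken from [LTMM]. For the softmax, Labbi et al. (2026b) use a similar operator, again with a threshold that depends on the initial distribution.

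## 2 Background

**Reinforcement learning.** We work in a finite MDP with states $\mathcal S$, at least two actions, kernel $P$, rewards $r\in[0,1]$, initial law $\rho$ and discount $\gamma\in(0,1)$. Put $c=1-\gamma$. A policy $\pi$ has rows $\pi_s=\pi(\cdot|s)$ and state kernel $P_\pi$. The matrix $(I-\gamma P_\pi)^{-1}$ is nonnegative with row sums $1/c$. The unnormalized occupancy $D_\pi=\rho^\top(I-\gamma P_\pi)^{-1}$ satisfies $D_\pi\ge\rho$.

**Regularized value functions.** Fix a reference policy $q$, a temperature $\lambda>0$ and a convex generator $f$ with $f(1)=0$ and $f(0)=f(0+)$. Define
$$\Phi_s(\nu)=\sum_a q(a|s)\,f\Big(\frac{\nu(a)}{q(a|s)}\Big)\ge0,\qquad d=\max_{s,\nu}\Phi_s(\nu),\qquad R=1+\gamma\lambda d .$$
The regularized values are determined by
$$v_\pi(s)=\langle\pi_s,Q_\pi(s,\cdot)\rangle-\lambda\Phi_s(\pi_s),\qquad Q_\pi=r+\gamma Pv_\pi. \tag{1}$$
Since $-\lambda d/c\le v_\pi\le1/c$, any two entries of $Q_\pi$ differ by at most $R/c$.

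**Parameterization.** For $\theta\in\mathbb R^{\mathcal S\times\mathcal A}$, the row $\pi_\theta(\cdot|s)$ maximizes $\langle\nu,\theta(s,\cdot)\rangle-\Phi_s(\nu)$ over the simplex. We write $v_\pi(\rho)=\sum_s\rho(s)v_\pi(s)$ and
$$J(\theta)=v_{\pi_\theta}(\rho),\qquad \Delta(\theta)=\sum_s\rho(s)\sup_\pi v_\pi(s)-J(\theta),\qquad \Phi_\theta(s)=\Phi_s(\pi_\theta(\cdot|s)).$$
Unmarked norms are Euclidean.

## 3 Regularity of the Coupled Objective

The following assumptions are those of [LTMM] and hold throughout.

**Assumption P.** All entries of $q$ exceed some $p>0$. In particular, $p<1/2$.

**Assumption A$_f$.**

1. $f$ is bounded and strictly convex on $[0,1/p]$, and three times differentiable in its interior.
2. $f'(0+)=-\infty$, and $|f'/f''|$ has a finite limit at $0$.
3. The function $\varphi=1/f''$ satisfies $\varphi(u)\le\omega u$ and $|\varphi'(u)|\le\kappa$, where $\omega\ge1$.
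4. For some $\iota\in(0,1]$, $\varphi$ is nondecreasing on $(0,\iota]$ and $\varphi\ge\varphi(\iota)$ on $[\iota,1/p)$.

**Assumption A$_\rho$.** $\rho_{\min}=\min_s\rho(s)>0$.

For a policy with positive entries, define ratios and weights by
$$u(s,a)=\frac{\pi(a|s)}{q(a|s)},\qquad m(s,a)=q(a|s)\varphi(u(s,a)),\qquad W(s)=\sum_a m(s,a),\qquad w=\frac mW .$$
Let $y=\sup\sum_a m|f'(u)|$ and $\zeta=\inf W$, both taken over states and positive policies. Since $\varphi(0+)=0$, we also have $\varphi(u)\le\kappa u$. Therefore
$$m(s,a)\le\min(\omega,\kappa)\,\pi(a|s),\qquad W(s)\le\omega. \tag{2}$$
Finally, put $A_\pi=Q_\pi-\lambda f'(u)$, and denote the Bregman remainder by
$$\mathrm{Br}_s(\nu,\pi_s)=\Phi_s(\nu)-\Phi_s(\pi_s)-\langle\nu-\pi_s,f'(u(s,\cdot))\rangle\ge0.$$

**Lemma 3.1.** *For every positive policy $\pi$ and every policy $\pi'$,*
$$v_{\pi'}-v_\pi=(I-\gamma P_{\pi'})^{-1}e,\qquad e(s)=\langle\pi'_s-\pi_s,A_\pi(s,\cdot)\rangle-\lambda\,\mathrm{Br}_s(\pi'_s,\pi_s). \tag{3}$$
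*The map $\theta\mapsto\pi_\theta$ is twice differentiable, and its image is the set of positive policies. At $\pi=\pi_\theta$,*
$$\frac{\partial\pi(a|s)}{\partial\theta(s,b)}=m(s,a)\big(\mathbf 1_{a=b}-w(s,b)\big), \tag{4}$$
$$\frac{\partial J}{\partial\theta(s,a)}=D_\pi(s)\,m(s,a)\Big(A_\pi(s,a)-\sum_b w(s,b)A_\pi(s,b)\Big). \tag{5}$$

*Proof.* Subtracting (1) for the two policies gives $v_{\pi'}-v_\pi=e+\gamma P_{\pi'}(v_{\pi'}-v_\pi)$, which is (3).

Since $f'(0+)=-\infty$, the maximizer $\pi_\theta$ is positive. It is thus characterized by $f'(u(s,a))=\theta(s,a)-k(s)$, where $k(s)$ normalizes the row. Conversely, any positive policy is obtained from $\theta=f'(u)$. As $f''>0$, the implicit function theorem applies. Differentiating gives $\dot\pi=m(\dot\theta-\dot k)$, and $\sum_a\dot\pi=0$ forces $\dot k=\sum_a w\dot\theta$. This is (4), whose right side is again differentiable.

For (5), take $\pi'=\pi_{\theta'}$ in (3) and let $\theta'\to\theta$. The remainder is of second order, $D_{\pi'}\to D_\pi$, and the matrix (4) is symmetric. ∎

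**Theorem 3.2 (Smoothness).** *The gradient $\nabla J$ is $L$-Lipschitz, where*
$$L=\frac{2\omega\kappa R+3\gamma\lambda\omega y}{c^2}+\frac{\lambda(3\kappa y+\omega)}{c}.$$

The proof is in Appendix A. We next compare the gap and the gradient through the single number
$$x(\theta)=\max_{s,a,b}\big(A_{\pi_\theta}(s,a)-A_{\pi_\theta}(s,b)\big).$$

**Theorem 3.3 (Non-uniform Łojasiewicz inequality).** *For every $\theta$, with $x=x(\theta)$ and $m_{\min}=\min_{s,a}m(s,a)$,*
$$\Delta(\theta)\le\frac1c\min\Big\{x,\frac{\omega x^2}{8\lambda}\Big\},\qquad \|\nabla J(\theta)\|^2\ge\frac{\rho_{\min}^2m_{\min}^2x^2}{2}. \tag{6}$$
*Consequently, $\|\nabla J(\theta)\|^2\ge(4\lambda c\rho_{\min}^2m_{\min}^2/\omega)\,\Delta(\theta)$.*

*Proof.* Apply (3) with $\pi=\pi_\theta$ and any $\pi'$. Fix $s$ and let $\delta=\pi'_s-\pi_s$. Taylor's formula gives $\mathrm{Br}_s=\frac12\sum_a\delta_a^2/\tilde m_a$, where $\tilde m$ are the weights of a positive intermediate distribution. By Cauchy–Schwarz and (2), this is at least $\|\delta\|_1^2/(2\omega)$. Since $\delta$ sums to zero and $\|\delta\|_1\le2$,
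$$e(s)\le\frac x2\|\delta\|_1-\frac{\lambda}{2\omega}\|\delta\|_1^2\le\min\Big\{x,\frac{\omega x^2}{8\lambda}\Big\}.$$
This proves the first bound. For the second, keep in (5) only the two coordinates that attain $x$. The squares of two numbers at distance $x$ sum to at least $x^2/2$. ∎

**A uniform inequality through clipping.** Let $0<\tau\le p/2$. In each state, the operator $\mathcal U_\tau$ of [LTMM] raises every ratio that is at most $\tau/2$ to $\tau$. It takes the required mass from one action of largest ratio.

That action starts with ratio at least $1$ and loses probability at most $\tau\le p/2$, so its ratio stays at least $1/2$. Let $\mathcal T_\tau\theta$ be any parameter of the policy $\mathcal U_\tau\pi_\theta$. It belongs to
$$\Theta_\tau=\{\theta:\text{ all ratios of }\pi_\theta\text{ are at least }\tau/2\}.$$
Call $\tau$ *admissible* if
$$\tau\le\min(p/2,\iota)\qquad\text{and}\qquad\Lambda:=\lambda\big(f'(1/2)-f'(\tau)\big)\ge2R/c .$$
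Every sufficiently small $\tau$ is admissible.

**Theorem 3.4 (Clipping improves the value).** *If $\tau$ is admissible and $\tilde\pi=\mathcal U_\tau\pi\ne\pi$, then $v_{\tilde\pi}(\rho)-v_\pi(\rho)\ge\rho_{\min}p\tau\Lambda/4$.*

*Proof.* Apply (3) with base point $\tilde\pi$, and use $\mathrm{Br}_s\ge0$:
$$v_{\tilde\pi}(\rho)-v_\pi(\rho)\ge\sum_sD_\pi(s)\,\langle\tilde\pi_s-\pi_s,A_{\tilde\pi}(s,\cdot)\rangle .$$
Under $\tilde\pi$, a receiving action $a$ has ratio $\tau$ and the donor $b$ has ratio at least $1/2$. Hence
$$A_{\tilde\pi}(s,a)-A_{\tilde\pi}(s,b)\ge\Lambda-R/c\ge\Lambda/2.$$
Every term of the sum is therefore nonnegative, and in some state a mass of at least $p\tau/2$ is moved. ∎

**Corollary 3.5 (PL inequality).** *Let $\tau$ be admissible, and set*
$$\underline m=p\,\varphi(\tau/2),\qquad\mu=4\lambda c\rho_{\min}^2\underline m^2/\omega .$$
*Then $\|\nabla J\|^2\ge\mu\Delta$ on $\Theta_\tau$, and $\mu\le\lambda\omega\le L$.*

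*Proof.* Part 4 of A$_f$ gives $m_{\min}\ge\underline m$ on $\Theta_\tau$. Part 3 gives $\underline m\le\omega p\tau/2$. ∎

## 4 Convergence Analysis of $f$-PG

**The algorithm.** Along a trajectory $(s_h,a_h)_{h\ge0}$ of $\pi_\theta$ started from $\rho$, put
$$M_n=\sum_{\ell<n}\nabla\log\pi_\theta(a_\ell|s_\ell),\qquad X_h=M_{h+1}\,r(s_h,a_h)-\lambda M_h\Phi_\theta(s_h)-\lambda\nabla\Phi_\theta(s_h).$$
Let $g(\theta)$ be the average of $\sum_{h<H}\gamma^hX_h$ over $B$ independent trajectories. Using fresh samples at each step, $f$-PG iterates
$$\theta_{t+1}=\mathcal T_\tau\big(\theta_t+\eta\,g(\theta_t)\big).$$

**Lemma 4.1.** *For every $\theta$, we have $\|\mathbb Eg-\nabla J\|\le\beta$ and $\mathbb E\|g-\mathbb Eg\|^2\le\sigma^2/B$, where*
$$\sigma=\frac{\omega R}{c^{3/2}}+\frac{\sqrt2\lambda y}{c},\qquad\beta=\gamma^H\Big(\frac{\omega(1+\lambda d)\sqrt{H+1}}{c^{3/2}}+\frac{\sqrt2\lambda y}{c}\Big).$$

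The proof is in Appendix A. Here $g$ is the estimator analyzed in [LTMM, Appendix E]. Their main text has $M_{h+1}$ in place of $M_h$. For that variant the mean is unchanged, and the same proof applies with $1+\lambda d$ in place of $R$ in $\sigma$.

**Convergence analysis.** Write $\Delta_t=\Delta(\theta_t)$.

**Theorem 4.2.** *Let $\tau$ be admissible and $0<\eta\le1/(5L)$. For every $\theta_0$, all $B,H\ge1$ and all $t\ge0$,*
$$\mathbb E\Delta_t\le\Big(1-\frac{\eta\mu}{4}\Big)^t\Delta_0+\frac{\eta L\sigma^2}{B\mu}+\frac{\beta^2}{\mu}.$$

*Proof.* Put $N=\beta^2+\eta L\sigma^2/B$. Fix $\theta$, and let $G=\nabla J(\theta)$ and $\bar g=\mathbb Eg(\theta)$. Smoothness, Lemma 4.1 and $\eta L\le1$ give
$$\mathbb EJ(\theta+\eta g)-J(\theta)\ge\eta\langle G,\bar g\rangle-\frac\eta2\|\bar g\|^2-\frac{\eta^2L\sigma^2}{2B}\ge\frac\eta2\big(\|G\|^2-N\big). \tag{7}$$
The last step uses $2\langle G,\bar g\rangle-\|\bar g\|^2=\|G\|^2-\|G-\bar g\|^2$.

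Clipping cannot decrease $J$, by Theorem 3.4. So whenever $\theta_t\in\Theta_\tau$ almost surely, Corollary 3.5 yields
$$\mathbb E\Delta_{t+1}-N/\mu\le(1-\eta\mu/2)\,(\mathbb E\Delta_t-N/\mu). \tag{8}$$
This holds for all $t\ge1$. If $\theta_0\in\Theta_\tau$, it also holds for $t=0$, and the theorem follows. For arbitrary $\theta_0$, start the induction from
$$\mathbb E\Delta_1\le(1-\eta\mu/4)\Delta_0+N/L, \tag{9}$$
which is proved in Appendix B, and use $\mu\le L$. ∎

**Relation to the published statement.** With the explicit constant of their Lemma E.5, the hypotheses of [LTMM, Theorem 4.3] are
$$\lambda\le\frac{4}{c^2\rho_{\min}}\min\Big\{\frac4{|f'(\iota)|},\frac1{|f'(\frac12)|},\frac4{|f'(\frac p2)|}\Big\},\qquad f'(\tau)=-\frac{16+8\gamma\lambda d}{\lambda c^2\rho_{\min}},\qquad\eta\le\frac1{2L_f}. \tag{10}$$
The printed conclusion is
$$\mathbb E\Delta_t\le\Big(1-\frac{\eta\underline\mu_f}{4}\Big)^t\Delta_0+\frac{6\eta\sigma_f^2}{B\underline\mu_f}+\frac{6\beta_f^2}{\underline\mu_f}, \tag{11}$$
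where, in our notation,
$$L_f=\frac{8\gamma\omega^2R}{c^3}+\frac{8\omega\kappa R+8\gamma\lambda\omega y}{c^2}+\frac{\lambda(8\kappa y+4\omega)}{c},\qquad\underline\mu_f=\frac{\lambda c\rho_{\min}^2\zeta^2p^2\varphi(\tau)^2}{\omega^2},$$
$$\sigma_f^2=\frac{12}{c^4}\big[\omega^3(1+\gamma^2\lambda^2d^2)+\lambda^2c^2\omega^2y^2\big],\qquad\beta_f=\frac{2\gamma^H(H+1)\omega}{c^2}\big[2+2\lambda d+\lambda cy\big].$$

Two steps in the derivation of (11) need correction.

- The constant $\underline\mu_f$ uses $w\ge p\varphi(\tau)$. However, clipping only guarantees ratios of at least $\tau/2$, and $w=m/W$. The available bound is $w\ge p\varphi(\tau/2)/\omega$, which replaces $\underline\mu_f$ by $\hat\mu_f=\lambda c\rho_{\min}^2\zeta^2\underline m^2/\omega^4$.
- The last recursion in the proof of their Theorem E.6 contains the term $3\eta^2L_f\sigma_f^2/(2B)$. Unrolling it leaves a factor $L_f$ in the variance term, which (11) omits.

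The next corollary contains the statement with these two corrections.

**Corollary 4.3.** *Under (10), for every $\theta_0$, every $t\ge0$ and every $\hat\mu\in(0,\mu]$,*
$$\mathbb E\Delta_t\le\Big(1-\frac{\eta\hat\mu}{4}\Big)^t\Delta_0+\frac{\eta L_f\sigma_f^2}{8\omega B\hat\mu}+\frac{\beta_f^2}{\hat\mu}.$$
*One may take $\hat\mu=\hat\mu_f$, and even $\hat\mu=4\hat\mu_f$.*

*Proof.* By (10), $-f'(\tau)\ge\max\{|f'(\iota)|,\,4|f'(1/2)|,\,|f'(p/2)|\}$. Thus $\tau\le\min(\iota,p/2)$ and $\Lambda\ge\frac34\lambda|f'(\tau)|\ge6R/c$, so $\tau$ is admissible. Termwise comparison gives $L\le\frac38L_f$, $\beta\le\beta_f$ and
$$\sigma^2\le\frac{4\omega^2(1+\gamma^2\lambda^2d^2)}{c^3}+\frac{4\lambda^2y^2}{c^2}\le\frac{\sigma_f^2}{3\omega}. \tag{12}$$
In particular $\eta L\le3/16<1/5$, so Theorem 4.2 applies. Finally, $\mu/\hat\mu_f=4\omega^3/\zeta^2\ge4$, because $\zeta\le\omega$ and $\omega\ge1$. ∎

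**Remark 4.4 (Inequality (11) is false in general).** Take an instance with $f(u)=u\log u$ that satisfies (10) and has $\Delta_0>0$. For an integer $K\ge1$, replace $(f,\lambda,\eta,\theta_0)$ by $(f/K,K\lambda,\eta/K^2,\theta_0/K)$, and let $H=K$.

Then $\omega=\kappa=\zeta=K$, while $\lambda d$, $y$, $\tau$ and $\Delta_0$ are unchanged. The constant $L_f$ is multiplied by $K^2$, so (10) still holds. But $\underline\mu_f$ is multiplied by $K^3$, while $\sigma_f^2=O(K^4)$ and $\beta_f\to0$. At $t=1$, the last two terms of (11) tend to $0$ and the first tends to $-\infty$. The left side is nonnegative.

**The unregularized objective.** Regularization lowers each value by an amount in $[0,\lambda d/c]$, so the unregularized gap is at most $\Delta_t+\lambda d/c$. By Theorem 4.2, its expectation is at most $\epsilon$ once
$$\lambda\le\frac{c\epsilon}{4d},\qquad\eta\le\min\Big\{\frac1{5L},\frac{\epsilon B\mu}{4L\sigma^2}\Big\},\qquad\beta^2\le\frac{\epsilon\mu}4,\qquad t\ge\frac4{\eta\mu}\log\frac{4\Delta_0}{\epsilon}.$$
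For the Tsallis generator of index $\alpha\in(0,1)$, where $\varphi(u)=u^{2-\alpha}$, an admissible threshold is given by
$$\tau^{\alpha-1}=\max\big\{(p/2)^{\alpha-1},\ 2^{1-\alpha}+2(1-\alpha)R/(\lambda c)\big\}.$$
For fixed $\alpha$, the sample complexity is therefore polynomial, as found in [LTMM].

**Specific choices of $f$.** The three generators in [LTMM, Table 2] have $f'(1)=0$ and the following constants.

| Generator | $\varphi(u)$ | $\omega$ | $\kappa$ | $\zeta$ |
|---|---|---|---|---|
| KL | $u$ | $1$ | $1$ | $1$ |
| Tsallis | $u^{2-\alpha}$ | $p^{\alpha-1}$ | $2\omega$ | $1$ |
| Jensen–Shannon | $u(1+u)$ | $1+1/p$ | $2\omega$ | $2$ |

In each case $\zeta=\varphi(1)$ by Jensen's inequality.

**Corollary 4.5.** *For these generators, assume (10) and $p\le1/4$. Then $\mu\ge\underline\mu_f$, so Corollary 4.3 holds with $\hat\mu=\underline\mu_f$. If also $\lambda\max(1,d,y)\le1/4$, then (11) holds exactly as printed.*

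The proof is in Appendix C. Both extra conditions are imposed in [LTMM] for the unregularized problem (Corollary E.10 and Appendix F). Outside this setting, we do not claim a variance term free of the smoothness factor.

## 5 Conclusion

The convergence of $f$-PG follows from one identity for value differences and one expansion along trajectories. Expanding around the clipped policy removes the occupancy perturbation argument, and with it the dependence of the threshold on $\rho_{\min}$. A natural next question is whether the smoothness factor can be removed from the variance term for every suitably normalized generator.

# Appendix

## A Smoothness, Bias and Variance

We prove Theorem 3.2 and Lemma 4.1 together, from the series
$$J=\sum_{h\ge0}\gamma^hJ_h,\qquad J_h=\mathbb E\big[r(s_h,a_h)-\lambda\Phi_\theta(s_h)\big].$$
Dots denote derivatives in a fixed unit direction $z$.

**One state.** Drop $s$ from the notation and let $\tilde z_a=z_a-\langle w,z\rangle$. Then $|\tilde z_a|\le\sqrt2$ and $\sum_am_a\tilde z_a^2\le W$. Differentiating (4) and using $\sum_a\ddot\pi_a=0$ gives
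$$\dot\pi_a=m_a\tilde z_a,\qquad\ddot\pi=\xi-\Big(\sum_a\xi_a\Big)w,\qquad\text{where }\xi_a=\varphi'(u_a)\,m_a\tilde z_a^2 .$$
Here $|\xi_a|\le2\kappa m_a$ and $\|\xi\|_1\le\kappa W$. Moreover, $\dot\Phi=\langle\dot\pi,f'(u)\rangle$ and $\ddot\Phi=\langle\ddot\pi,f'(u)\rangle+\sum_am_a\tilde z_a^2$. With (2), these give
$$\sum_a\frac{\dot\pi_a^2}{\pi_a}\le\omega\kappa,\qquad\|\ddot\pi\|_1\le2\omega\kappa,\qquad|\dot\Phi|\le\sqrt2\,y,\qquad|\ddot\Phi|\le3\kappa y+\omega. \tag{13}$$
Writing $\mathbf e_a$ for the basis vectors, (2) and (4) also give
$$\sum_a\frac{\|\nabla\pi_a\|^2}{\pi_a}\le\omega W\sum_aw_a\|\mathbf e_a-w\|^2=\omega W(1-\|w\|^2)\le\omega^2. \tag{14}$$

**Proof of Lemma 4.1.** The law $\mathbb P_n$ of $(s_0,a_0,\dots,a_{n-1},s_n)$ contains $n$ policy factors, so $\nabla\mathbb P_n=\mathbb P_nM_n$. The reward term of $J_h$ is an integral against $\mathbb P_{h+1}$, and the regularizer term is an integral against $\mathbb P_h$. The product rule therefore gives $\nabla J_h=\mathbb EX_h$.

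The increments of $M_n$ have conditional mean zero, so they are orthogonal. By (14), $\mathbb E\|M_n\|^2\le n\omega^2$. Hence
$$\big(\mathbb E\|X_h\|^2\big)^{1/2}\le\omega\sqrt{h+1}+\omega\lambda d\sqrt h+\sqrt2\lambda y. \tag{15}$$
In particular, $\sum_h\gamma^h\nabla J_h$ converges uniformly, and its sum is $\nabla J$.

Cauchy–Schwarz gives $\sum_h\gamma^h\sqrt{h+1}\le c^{-3/2}$, and so $\sum_h\gamma^h\sqrt h\le\gamma c^{-3/2}$. Now sum (15) with weights $\gamma^h$.

- The sum over $h<H$ is at most $\sigma$. Minkowski's inequality and independence of the $B$ trajectories give the variance bound.
- The sum over $h=H+j$, $j\ge0$, is at most $\beta$, because $H+j+1\le(H+1)(j+1)$. This bounds the bias. ∎

**Proof of Theorem 3.2.** Writing $\pi_\ell=\pi_\theta(a_\ell|s_\ell)$, we have
$$\frac{\ddot{\mathbb P}_n}{\mathbb P_n}=\Big(\sum_{\ell<n}\frac{\dot\pi_\ell}{\pi_\ell}\Big)^2-\sum_{\ell<n}\Big(\frac{\dot\pi_\ell}{\pi_\ell}\Big)^2+\sum_{\ell<n}\frac{\ddot\pi_\ell}{\pi_\ell}.$$
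Orthogonality and (13) give $\|\ddot{\mathbb P}_n\|_1\le4n\omega\kappa$. Since $\ddot{\mathbb P}_n$ has total mass zero, its integral against a $[0,1]$-valued function is at most $2n\omega\kappa$ in absolute value. Also $\|\dot{\mathbb P}_n\|_1\le\mathbb E\|M_n\|\le n\omega$. The product rule now yields
$$|\ddot J_h|\le2\omega\kappa\,(h+1+\lambda dh)+2\sqrt2\,\lambda\omega y\,h+\lambda(3\kappa y+\omega).$$
This holds at every $\theta$ and for every unit $z$, so the right side is a Lipschitz constant for $\nabla J_h$. Summing with $\sum_h\gamma^h(h+1)=c^{-2}$ and $\sum_h\gamma^hh=\gamma c^{-2}$ gives at most $L$. ∎

## B Arbitrary Initialization

We prove (9) by using the PL inequality at the end of the first step. Let $\bar\theta=\theta_0+\eta g$ and $G=\nabla J(\theta_0)$. We claim that
$$(1+\eta\mu/3)\,\Delta_1\le\Delta(\bar\theta)+\tfrac\eta3\|\nabla J(\bar\theta)\|^2. \tag{16}$$
If clipping leaves the policy unchanged, then $\bar\theta\in\Theta_\tau$, and (16) is Corollary 3.5.

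Suppose that clipping changes the policy. Since $f''\le1/\varphi(\tau/2)$ on $[\tau/2,1/p)$, we have $x(\theta_1)\le R/c+\lambda/\underline m$. We also have
$$\frac{\underline m}{\omega}\le\frac{p\tau}2\le\frac1{16},\qquad\frac Rc\le\frac\Lambda2,\qquad\Lambda=\lambda\int_\tau^{1/2}f''\ge\frac{\lambda\log2}{\omega}.$$
Using $\eta\le1/(5\lambda\omega)$ and the bound $\Delta_1\le x(\theta_1)/c$ from (6), we obtain
$$\eta\mu\Delta_1\le\frac{4\rho_{\min}}5\cdot\frac{\underline m}{\omega}\Big(\frac{\underline m}{\omega}\cdot\frac Rc+\frac\lambda\omega\Big)\le\frac35\,\rho_{\min}p\tau\Lambda .$$
By Theorem 3.4, $\eta\mu\Delta_1/3\le\Delta(\bar\theta)-\Delta_1$. This proves (16).

Next, smoothness gives $\|\nabla J(\bar\theta)\|\le\frac65\|G\|+\eta L\|g-G\|$. Since $(a+b)^2\le\frac{25}{24}a^2+25b^2$,
$$\mathbb E\|\nabla J(\bar\theta)\|^2\le\tfrac32\|G\|^2+25\eta^2L^2(\beta^2+\sigma^2/B)\le\tfrac32\|G\|^2+5N.$$
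Take expectations in (16) and insert (7). The terms in $\|G\|^2$ cancel, which leaves
$$(1+\eta\mu/3)\,\mathbb E\Delta_1\le\Delta_0+3\eta N.$$
Finally, $3\eta\le1/L$, and $(1+\eta\mu/3)^{-1}\le1-\eta\mu/4$ because $\eta\mu\le1$. ∎

## C Application to Common $f$-Divergences

We prove Corollary 4.5. The argument uses $f'(1)$ only through $f'(1)\ge0$, so it also covers KL written as $u\log u$.

**The rate.** Let $\chi=\varphi(\tau/2)/(\zeta\varphi(\tau))$, so that $\mu/\underline\mu_f=4\omega\chi^2$. As $\tau\le1/8$, the three generators have $\chi=1/2$, $\chi=2^{\alpha-2}$ and $\chi\ge17/72$, respectively. The corresponding values of $4\omega\chi^2$ are $1$, $(4p)^{\alpha-1}$ and at least $20(17/72)^2$. In all cases, $\mu\ge\underline\mu_f$ and $\chi\ge1/5$.

**A larger PL constant.** Assume $\lambda\max(1,d,y)\le1/4$. Then $R\le5/4$, $\Delta\le5/(4c)$ and $L\le8\omega^2/c^2$. We show that the PL inequality holds on $\Theta_\tau$ with $\mu'=\omega\underline\mu_f/c^2$.

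If $x\ge4/c$, then (6) gives
$$\|\nabla J\|^2\ge\frac{32\rho_{\min}^2\underline m^2}{5c}\,\Delta=\frac{32\chi^2\omega}{5\lambda}\,\mu'\Delta\ge\mu'\Delta .$$

If $x<4/c$, let $u_0\le1$ be the smallest ratio, and put $\psi(u)=1+f'(1)-f'(u)$. Some action in the same state has ratio at least $1$, so $\lambda\psi(u_0)\le\lambda+x+R/c\le6/c$. By (10), $\lambda\psi(\tau)\ge16/c^2$. In particular, $u_0>\tau$.

The function $u\psi(u)$ is nondecreasing on $(0,1]$: its derivative is $\psi-1$, $\alpha(\psi-1)$ or $\psi-1/(1+u)$, respectively. Hence $u_0/\tau\ge\psi(\tau)/\psi(u_0)\ge1/c$. Since $\varphi(u)/u$ is nondecreasing, $m_{\min}\ge p\varphi(\tau)/c$. Theorem 3.3 then gives
$$\|\nabla J\|^2\ge(4/\zeta^2)\,\mu'\Delta\ge\mu'\Delta .$$

**Conclusion.** We have $\underline\mu_f\le\mu'\le\lambda\omega/c\le L$. Start from (9) and iterate (8) with $\mu'$ in place of $\mu$. This gives
$$\mathbb E\Delta_t\le(1-\eta\underline\mu_f/4)^t\Delta_0+N/\mu'.$$
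By (12) and $L\le8\omega^2/c^2$,
$$\frac N{\mu'}\le\frac{3\eta\sigma_f^2}{B\underline\mu_f}+\frac{\beta_f^2}{\underline\mu_f},$$
which proves (11). ∎
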